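# Oracle inequalities for DIC selection among log-concave priors on a diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data-driven choice of a prior in nonparametric Bayesian estimation of a time-dependent diffusion coefficient from discrete observations on a fixed interval. The candidates are arbitrary priors under which the logarithm of the coefficient has a log-concave law. The candidates and the truth are assumed to take values between two fixed positive constants. We show that the deviance information criterion (DIC), computed from the Hyvärinen score, selects among $M$ such priors a posterior whose Fisher-divergence loss is at most $1+\varepsilon$ times the smallest one, plus a term of order $(1+\log M)/\varepsilon$. No condition on smoothness, dimension or the effective number of parameters is needed. The bound is non-asymptotic for zero drift and carries over asymptotically to Lipschitz drifts. Ordinary DIC satisfies a similar bound with one additional, observable term. In particular, the bin number rule of Gugushvili, van der Meulen, Schauer and Spreij is asymptotically efficient for non-constant Hölder coefficients, provided each bin contains at least $(\log n)^2$ observations. Without log-concavity both criteria can fail. In Gaussian regression with known variance, the oracle inequality holds for ordinary DIC and all log-concave priors.

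## 1. Introduction

### 1.1. Problem description

Suppose that the solution of
$$dX_t=b_0(t,X_t)\,dt+s_0(t)\,dW_t,\qquad X_0=0,\quad t\in[0,1],\tag{1}$$
is observed at the times $i/n$. Gugushvili, van der Meulen, Schauer and Spreij (2020), henceforth GMSS, estimate $s_0^2$ by setting the drift to zero in the likelihood and using a histogram prior with inverse gamma heights. They obtain the optimal contraction rate when the number of bins is matched to the Hölder exponent of $s_0$. Since that exponent is unknown, they propose to choose the number of bins by the DIC of Spiegelhalter et al. (2002). They remark that this use of a predictive criterion appears to be new in nonparametric Bayesian inference, and support it by a simulation.

Their proposal raises a question that goes beyond histograms. For a general prior, the posterior mean is an implicit, non-linear function of the data, and there may be as many parameters as observations. Can a criterion of DIC type still identify the prior with the smallest estimation error?

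### 1.2. Related literature

The classical justifications of DIC and related criteria keep the dimension fixed; see Spiegelhalter et al. (2002), Ando (2007) and Watanabe (2010, 2015). DIC with the latent volatilities treated as parameters was used by Berg et al. (2004). Chan and Grant (2016) criticised this practice on numerical grounds, and Li et al. (2020) because the fixed-dimensional theory does not cover it.

For nonparametric problems, Rousseau and Szabó (2017) give a general theory of selection by marginal likelihood. It concerns rates, and uses tests and entropy bounds. They point out that alternatives such as cross-validation had been analysed only for specific models and priors. One such analysis, for Gaussian priors in Gaussian regression, is Sniekers and van der Vaart (2015). There the posterior mean is linear, as are the estimators in the optimality theory of Li (1987) and Kneip (1994).

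The closest work on non-linear estimators is Bellec and Zhang (2021). They compute the variance of Stein's (1981) unbiased risk estimate and deduce oracle inequalities for Lipschitz estimators. That variance involves the Jacobian of the estimator, which in general is not controlled by its risk.

### 1.3. Approach and results

We consider priors that are log-concave for $\log s^2$ and that, like $s_0$, respect fixed upper and lower bounds. Our main criterion is DIC with the deviance replaced by the score of Hyvärinen (2005). It coincides with the marginal Hyvärinen score of Dawid and Musio (2015), so the criterion itself is not new.

Theorem 1 shows that this criterion estimates the Fisher-divergence loss of each such posterior with small relative error and exponential confidence. This gives an oracle inequality with leading constant $1+\varepsilon$. Theorem 2 is a version for the $L_2$-loss, with a larger constant. It yields adaptation to every Hölder exponent $\lambda>0$. Theorem 3 treats ordinary DIC, and Corollary 2 justifies the rule of GMSS for bins of at least $(\log n)^2$ observations. Theorem 4 shows that log-concavity cannot simply be dropped. The finite-sample statements are for zero drift, and a fixed drift is handled asymptotically.

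The main step is a reverse Poincaré inequality (Lemma 4). For a log-concave prior, the Hilbert–Schmidt norm of the weighted posterior covariance matrix is controlled by the error of the posterior mean. Thus the Jacobian term in Stein's calculus is never of larger order than the loss being estimated.

### 1.4. Organisation of this paper

Section 2 introduces the model and the criteria. Section 3 gives the main results, and Section 4 deals with ordinary DIC and histograms. Proofs are in Section 5. Appendix A treats Gaussian regression.

### 1.5. Frequently used notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm of an array, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_2$ for the norm of $L_2[0,1]$. Posterior means, variances and covariances are $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$. The law of $X$ is $\mathbb P_{b_0,s_0}$, and $\mathbb P,\mathbb E$ refer to $\mathbb P_{0,s_0}$.

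Positive constants $c,C$, and those implied by $\asymp$, may change from line to line. They depend only on the bounds $\kappa,\mathcal K$ below, except in Corollaries 1 and 2, where they may also depend on $s_0$ and on fixed hyperparameters.

## 2. Assumptions and Bayesian setup

**Assumption 1.**

(a) The drift $b_0$ is measurable, and it is Lipschitz and of linear growth in $x$, uniformly in $t$.

(b) The function $s_0$ is deterministic and measurable, and $0<\kappa\le s_0\le\mathcal K<\infty$.

(c) The data are $\mathcal X_n=\{X_{i/n}:0\le i\le n\}$.

Put
$$y_i=n(X_{i/n}-X_{(i-1)/n})^2,\qquad \theta_i^0=n\int_{(i-1)/n}^{i/n}s_0^2(t)\,dt,\qquad \tau_i^0=1/\theta_i^0 .$$
We identify $\theta\in(0,\infty)^n$ with the step function $s^2$ that equals $\theta_i$ on the $i$th sampling interval. We write $\tau_i=1/\theta_i$ and $\eta_i=\log\theta_i$. As in GMSS, the drift is ignored. Up to a constant, the deviance is then
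$$D(\theta)=\sum_{i=1}^n(\log\theta_i+y_i/\theta_i),$$
and a prior $\Pi$ has posterior proportional to $e^{-D/2}\,d\Pi$.

**Definition 1.** A prior is *admissible* if it is carried by the cube $[\kappa^2,\mathcal K^2]^n$ and the law of $\eta$ is log-concave. The latter means that $\eta$ has a log-concave density on an affine subspace of $\mathbb R^n$. Point masses are allowed.

The following priors are admissible once their hyperparameters are fixed and they are conditioned on the cube:

- the histogram prior of GMSS, on any partition into unions of sampling intervals;
- the inverse gamma Markov chain prior of Gugushvili et al. (2019);
- Gaussian process, Laplace wavelet and total variation priors on $\log s^2$;
- any of these conditioned on a convex constraint on $\eta$, such as monotonicity.

The Hyvärinen score of the Gaussian likelihood is
$$S(\tau)=\sum_i(y_i\tau_i^2-2\tau_i).$$
The effective number of parameters associated with it is
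$$p=\langle S\rangle-S(\langle\tau\rangle)=\sum_iy_i\operatorname{Var}\tau_i .$$
For $a\ge0$ define the criterion and the loss
$$\mathrm{SDIC}_a=S(\langle\tau\rangle)+(2+a)p,\qquad \Lambda_a=\sum_iy_i(\langle\tau_i\rangle-\tau_i^0)^2+ap .$$

The case $a=0$ is the usual DIC recipe. Its loss $\Lambda_0$ is the empirical Fisher divergence between the fitted and the true Gaussian model. The case $a=1$ is analogous to the criterion of Ando (2007). Its loss $\Lambda_1=\langle\sum_iy_i(\tau_i-\tau_i^0)^2\rangle$ measures the error of the whole posterior. Computing either criterion requires only pointwise posterior means and variances.

## 3. Main results

### 3.1. Generalities

The following observation is the argument behind Proposition 1 of GMSS.

**Proposition 1.** *Under Assumption 1, if events $E_n$ satisfy $\mathbb P(E_n)\to0$, then $\mathbb P_{b_0,s_0}(E_n)\to0$.*

Hence the bounds of Theorems 1 and 3, with $x=x_n\to\infty$, hold with probability tending to one under any fixed drift.

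### 3.2. Oracle inequalities

**Theorem 1.** *Let Assumption 1 hold with $b_0=0$. Let $n\ge1$, $a\ge0$, $0<\varepsilon\le1$ and $x\ge1$.*

*(i) For every admissible prior, with probability at least $1-Ce^{-x}$,*
$$\big|\mathrm{SDIC}_a-S(\tau^0)-\Lambda_a\big|\le\varepsilon\Lambda_0+\frac{Cx}{\varepsilon}.$$

*(ii) Let $\Pi_1,\dots,\Pi_M$ be admissible, and let $\hat k$ minimise $\mathrm{SDIC}_a(k)$. With probability at least $1-Ce^{-x}$,*
$$\Lambda_a(\hat k)\le(1+\varepsilon)\min_{k\le M}\Lambda_a(k)+\frac{C(x+\log M)}{\varepsilon}.$$

The constant $C$ depends neither on the priors nor on $n$. In particular, the selected posterior has $1+o_{\mathbb P}(1)$ times the smallest realised loss whenever that loss is of larger order than $1+\log M$.

For the $L_2$-distance, put
$$\ell_a=\frac1n\sum_i\Big\{\big(1/\langle\tau_i\rangle-\theta_i^0\big)^2+a\operatorname{Var}\theta_i\Big\}.$$
Then $\ell_0$ is the squared error of a point estimator, and $\ell_1\asymp\langle\|\theta-\theta^0\|_2^2\rangle$.

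**Theorem 2.** *In the setting of Theorem 1(ii), for $a\in\{0,1\}$,*
$$\mathbb E\,\ell_a(\hat k)\le C\Big(\min_{k\le M}\mathbb E\,\ell_a(k)+\frac{1+\log M}{n}\Big).$$

As an application, consider the vectors $\eta\in[\log\kappa^2,\log\mathcal K^2]^n$ of the form $\eta_i=P(i/n)$, where $P$ is a polynomial of degree at most $q$ on each of $N$ equal subintervals. They form a convex set. Let $\Pi_{N,q}$ be the uniform distribution on it.

**Corollary 1.** *Let Assumption 1 hold. Let $s_0$ be Hölder smooth of some order $\lambda>0$, with $\kappa<\min s_0$ and $\max s_0<\mathcal K$. Suppose that the candidates are admissible, include all $\Pi_{N,q}$ with $N,q\le n$, and satisfy $\log M=O(n^{1/(2\lambda+1)})$. If $\hat k$ minimises $\mathrm{SDIC}_1$, then for every $h_n\to\infty$,*
$$\mathbb E_{b_0,s_0}\,\Pi_{\hat k}\big(\|s^2-s_0^2\|_2\ge h_nn^{-\lambda/(2\lambda+1)}\mid\mathcal X_n\big)\to0 .$$

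This is the usual minimax rate (cf. Hoffmann, 1997). It has no logarithmic factor and does not saturate at $\lambda=1$.

### 3.3. Discussion

**Remark 1.** The constant $1+\varepsilon$ in Theorem 1 refers to the loss $\Lambda_a$. For the $L_2$-loss we obtain only the constant of Theorem 2.

**Remark 2.** The bounds of Theorem 1 are uniform in $s_0$. By conditioning, they hold for a random $s_0$ with values in $[\kappa,\mathcal K]$ that is independent of $W$. Dependence between $s_0$ and $W$ is not covered. Neither are hierarchical priors in general, since mixing can destroy log-concavity.

## 4. Bin number selection via DIC

The criterion used by GMSS is, up to an affine change,
$$\mathrm{DIC}=2\langle D\rangle-D(\langle\theta\rangle).$$
Its natural target is twice the Kullback–Leibler loss of the posterior mean,
$$L=\sum_i(\hat\rho_i-1-\log\hat\rho_i),\qquad \hat\rho_i=\theta_i^0/\langle\theta_i\rangle .$$
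Define the observable quantity
$$\Upsilon=\sum_i(1+y_i)(\operatorname{Var}\eta_i)^{3/2}.$$

**Theorem 3.** *Let Assumption 1 hold with $b_0=0$, and let $0<\varepsilon\le1$ and $x\ge1$. For every admissible prior, with probability at least $1-Ce^{-x}$,*
$$\big|\mathrm{DIC}-D(\theta^0)-L\big|\le\varepsilon L+\frac{C(x+\Upsilon)}{\varepsilon}.$$
*Consequently, if $\hat k$ minimises DIC over $M$ admissible priors, then with probability at least $1-Ce^{-x}$, for all $k$,*
$$L(\hat k)\le(1+\varepsilon)L(k)+\frac C\varepsilon\big(x+\log M+\Upsilon(k)+\Upsilon(\hat k)\big).$$

Now consider the priors of GMSS, without conditioning on a cube. For a bin size $m$ there are $N=\lfloor n/m\rfloor$ bins. Each contains $m$ observations, except that the last also absorbs the remainder. The heights are independent $\mathrm{IG}(\alpha,\beta)$ variables, with $\alpha,\beta>0$ fixed.

**Corollary 2.** *Let Assumption 1 hold, with $s_0$ Hölder continuous of order $\lambda\in(0,1]$. Let $\hat m$ minimise DIC over $(\log n)^2\le m\le n$. Then the selected posterior contracts at the rate $n^{-\lambda/(2\lambda+1)}$, in the sense of Corollary 1. If $s_0$ is not constant, then also*
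$$\frac{L(\hat m)}{\min_{(\log n)^2\le m\le n}L(m)}\to1\quad\text{in }\mathbb P_{b_0,s_0}\text{-probability}.$$

This procedure uses no knowledge of $\lambda$, $\kappa$ or $\mathcal K$.

**Remark 3.** Some lower limit on $m$ is necessary. Take $s_0\equiv1$, $b_0=0$ and $\alpha=\beta=0.1$, the hyperparameters in the simulations of GMSS. A bin of two observations with $y_i+y_{i+1}=z$ contributes
$$2\log(\beta+z/2)+2\log\alpha-4\Psi(\alpha+1)+\frac{(\alpha+2)z}{\beta+z/2}$$
to DIC, where $\Psi$ is the digamma function. The mean of this is at most $2\log0.11-4\Psi(1.1)+4.2<1.5$. The same bin contributes $2$ to the mean of $D(\theta^0)$. Hence $\mathrm{DIC}(2)\le D(\theta^0)-n/5$ with probability tending to one. By (10) below, DIC then prefers the inconsistent choice $m=2$ to every $m\ge(\log n)^2$.

Small posterior variances cannot take the place of log-concavity, for any of the criteria.

**Theorem 4.** *Let $\kappa<1<\mathcal K$, $s_0\equiv1$ and $b_0=0$. There are $c>0$ and finitely supported priors $\Pi^{(n)}$ on $[\kappa^2,\mathcal K^2]^n$ such that, for all large $n$, the following holds with probability at least $c$. Each of $\mathrm{SDIC}_0$, $\mathrm{SDIC}_1$ and $\mathrm{DIC}$ prefers $\Pi^{(n)}$ to the point mass at the truth, although*
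$$\Lambda_0\ge cn^{2/5},\qquad L\ge cn^{2/5},\qquad \Upsilon\le n^{1/3}.$$

## 5. Proofs

*Proof of Proposition 1.* Under $\mathbb P$, the variable $\sup_tX_t^2$ has a finite exponential moment of some positive order. Hence $b_0(t,X_t)/s_0(t)$ satisfies Novikov's condition on short intervals. Girsanov's theorem (Karatzas and Shreve, 1991, Section 3.5) and uniqueness in law give $\mathbb P_{b_0,s_0}\ll\mathbb P$ on path space. This implies the claim. ∎

From now on $b_0=0$. Then $y_i=\theta_i^0g_i^2$, where $g$ is a standard Gaussian vector. For a smooth map $H:\mathbb R^n\to\mathbb R^n$ write
$$\delta(H)=g\cdot H(g)-\operatorname{div}H(g).$$

We use two standard facts about $g$.

First, a $1$-Lipschitz function of $g$ has variance at most $1$. It deviates from its mean by more than $\sqrt{2x}$ with probability at most $2e^{-x}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6).

Second, if $H$ and its derivatives have polynomial growth, then
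$$\mathbb E\|\nabla^2H\|^2\le c_1\mathbb E\|\nabla H\|^2\quad\Longrightarrow\quad \mathbb E\|\nabla H\|^2\le(c_1+1)\mathbb E|H|^2 .\tag{2}$$
To see this, let $a_k$ be the squared norm of the degree $k$ part of the Hermite expansion of $H$. Then $\mathbb E|H|^2=\sum a_k$, $\mathbb E\|\nabla H\|^2=\sum ka_k$ and $\mathbb E\|\nabla^2H\|^2=\sum k(k-1)a_k$. Now use $(\sum ka_k)^2\le\sum a_k\sum k^2a_k$.

The first lemma rests on the Gaussian change of variables formula, as in Ramer (1974).

**Lemma 1.** *Suppose $\|\nabla H\|_{\rm op}\le C_0$ everywhere, where $C_0\ge1$. For $0<t\le1$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|\delta(H)|\le t\big(|H|^2+\|\nabla H\|^2\big)+2C_0x/t .$$

*Proof.* Let $u=\pm t/(2C_0)$. The map $g\mapsto g-uH(g)$ is a diffeomorphism of $\mathbb R^n$, so
$$\mathbb E\big[\det(I-u\nabla H)\exp\{u\,g\cdot H-u^2|H|^2/2\}\big]=1 .$$
For a matrix with $\|B\|_{\rm op}\le1/2$ we have $|\operatorname{tr}B^k|\le2^{2-k}\|B\|^2$ for $k\ge2$. The series for the logarithm therefore gives $\log\det(I-B)\ge-\operatorname{tr}B-\|B\|^2$. Hence
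$$\mathbb E\exp\{u\,\delta(H)-u^2(|H|^2+\|\nabla H\|^2)\}\le1 .$$
Apply Markov's inequality for both signs of $u$. ∎

The next lemma orders the indices of a third moment tensor by eigenvalue. This device comes from stochastic localisation; see Guan (2024).

**Lemma 2.** *Let $Z$ be a random vector with finite fourth moments, covariance matrix $\Gamma$ and third central moment tensor $T$. Suppose $\operatorname{Var}f(Z)\le c_0\langle|\nabla f(Z)|^2\rangle$ for all polynomials $f$ of degree at most two. Then $\|\Gamma\|_{\rm op}\le c_0$. Moreover, for every square integrable $U$ and every $u\in\mathbb R^n$,*
$$\sum_j\operatorname{Cov}(U,Z_j)^2\le c_0\operatorname{Var}U,\qquad \Big\|\sum_kT_{\cdot\cdot k}u_k\Big\|\le2c_0^{3/2}|u|,\qquad \|T\|^2\le12c_0\|\Gamma\|^2 .$$

*Proof.* We may centre $Z$. Linear $f$ give the bound on $\Gamma$. The first displayed bound then follows from the Cauchy–Schwarz inequality.

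For symmetric $B$, the hypothesis gives $\operatorname{Var}(Z^\top BZ)\le4c_0\operatorname{tr}(B\Gamma B)$. Taking $B=\sum_kT_{\cdot\cdot k}u_k$, we obtain
$$\|B\|^2=\operatorname{Cov}(u\cdot Z,Z^\top BZ)\le2c_0^{3/2}|u|\,\|B\| .$$

For the last bound, rotate coordinates so that $\Gamma$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_n$. Let $B^{(i)}_{jk}=T_{ijk}\mathbf 1_{j,k\ge i}$. Then $\operatorname{tr}(B^{(i)}\Gamma B^{(i)})\le\lambda_i\|B^{(i)}\|^2$, and so
$$\|B^{(i)}\|^2=\operatorname{Cov}(Z_i,Z^\top B^{(i)}Z)\le2\sqrt{c_0}\,\lambda_i\|B^{(i)}\| .$$
By the symmetry of $T$, $\|T\|^2\le3\sum_i\|B^{(i)}\|^2\le12c_0\sum_i\lambda_i^2$. ∎

Fix an admissible prior. Let $R=\mathcal K^2/\kappa^2$ and $\rho_i=\theta_i^0e^{-\eta_i}\in[1/R,R]$. The posterior is proportional to $e^{-V}d\Pi$, where
$$V(\eta)=\tfrac12\sum_i(\eta_i+g_i^2\rho_i).$$
We regard posterior moments as functions of $g$. Those below are smooth, and they and their derivatives have polynomial growth. Put
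$$Z_i=g_i\rho_i,\qquad r_i=\langle\rho_i\rangle,\qquad w_i=\operatorname{Var}\rho_i,\qquad \chi_i=\langle(\rho_i-r_i)^3\rangle,$$
$$J_{ij}=\operatorname{Cov}(\rho_i,Z_j),\qquad F_i=g_i(r_i-1),\qquad A=\sum_i(r_i-1)^2 .$$
Let $\Gamma$ and $T$ be the posterior covariance matrix and third central moment tensor of $Z$. Thus $\Gamma_{ij}=g_iJ_{ij}$ and $\Gamma_{ii}=g_i^2w_i$.

Write $\partial_j=\partial/\partial g_j$. For a function $U$ of $\eta$ alone, $\partial_j\langle U\rangle=-\operatorname{Cov}(U,Z_j)$. Consequently
$$\partial_jr_i=-J_{ij},\qquad \nabla F=\operatorname{diag}(r_i-1)-\Gamma,\qquad \partial_k\Gamma_{ij}=\mathbf 1_{i=k}J_{ij}+\mathbf 1_{j=k}J_{ji}-T_{ijk}.\tag{3}$$
In particular,
$$\delta(F)=\sum_i(g_i^2-1)(r_i-1)+\operatorname{tr}\Gamma .\tag{4}$$

**Lemma 3.**

*(i) Under the posterior, $Z$ satisfies the hypothesis of Lemma 2 with $c_0=2R$. For smooth $h_i$,*
$$\operatorname{Var}\sum_ig_ih_i(\rho_i)\le2R\sum_i\sup_{[1/R,R]}|h_i'|^2 .$$

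*(ii) We have $w_i\asymp\operatorname{Var}\eta_i\asymp\operatorname{Var}\theta_i$, and $\langle|\rho_i-r_i|^q\rangle\le Cw_i^{q/2}$ for $q=3,4$.*

*(iii) For $q\in\{1,2\}$, $\mathbb Ew_i^q\asymp\mathbb Eg_i^2w_i^q\asymp\mathbb Eg_i^4w_i^q$. Moreover, $\mathbb Ew_i^2\le C\,\mathbb E(r_i-1)^2$.*

*Proof.* (i) We use the inequality of Brascamp and Lieb (1976, Theorem 4.1) in the following form. If $\Pi$ is log-concave and $\nabla^2V$ is positive definite, then under the probability measure proportional to $e^{-V}d\Pi$,
$$\operatorname{Var}h\le\langle\nabla h^\top(\nabla^2V)^{-1}\nabla h\rangle .$$
For a degenerate or non-smooth $\Pi$, this follows by convolving $\Pi$ with a narrow Gaussian and passing to the limit.

Here $\nabla^2V=\operatorname{diag}(g_i^2\rho_i/2)$ and $\partial\rho_i/\partial\eta_i=-\rho_i$. The inequality gives $\operatorname{Var}f(Z)\le2\langle\sum_i\rho_i f_i(Z)^2\rangle$, where $f_i$ is the $i$th partial derivative of $f$. The second claim follows in the same way. The case in which some $g_i$ vanish follows by continuity.

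(ii) The posterior of $\eta$ is log-concave, and hence so is that of $\eta_i$. For a log-concave real variable, the $q$th absolute central moment is at most a constant times the $q$th power of the standard deviation (Borell, 1974). On the cube, $\rho_i$ and $\theta_i$ are bi-Lipschitz functions of $\eta_i$, which proves the claims.

(iii) Fix $g_j$ for $j\ne i$, and view $r_i,w_i$ as functions of $\xi=g_i^2$. Then $dr_i/d\xi=-w_i/2$ and $dw_i/d\xi=-\chi_i/2$. If $w_i$ vanishes for one value of $\xi$, it vanishes for all. Otherwise $w_i^{-1/2}$ is $C$-Lipschitz in $\xi$, by (ii). As $w_i$ is bounded, its value $w_i^\circ$ at $\xi=0$ satisfies
$$c(1+\xi)^{-2}w_i^\circ\le w_i\le C(1+\xi)^2w_i^\circ .$$
So the three conditional expectations in the first claim are all of order $(w_i^\circ)^q$. Furthermore, $r_i$ decreases with slope at least $cw_i^\circ$ on $0\le\xi\le1$. Its conditional variance is therefore at least $c(w_i^\circ)^2$, which gives the second claim. ∎

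By (3) and Lemmas 2 and 3, $\|\nabla F\|_{\rm op}\le3R$ for all $g$.

**Lemma 4.** $\ \mathbb E\|\Gamma\|^2\le C\,\mathbb E|F|^2$.

*Proof.* For a smooth function $f$ of $g$, with $f$ and its derivatives of polynomial growth, Gaussian integration by parts gives
$$\mathbb E(g_i^2-1)f^2=2\,\mathbb E\,g_if\,\partial_if .\tag{5}$$
This has two consequences:
$$\mathbb Ef^2\le4\,\mathbb E\{\partial_i(g_if)\}^2,\qquad \mathbb Ef^2\le2\,\mathbb Eg_i^2f^2+4\,\mathbb Eg_i^2(\partial_if)^2 .\tag{6}$$
For the first, note that $\mathbb Ef\,\partial_i(g_if)=\frac12\mathbb E(1+g_i^2)f^2$ and use Cauchy–Schwarz. For the second, use $2|g_if\partial_if|\le f^2/2+2g_i^2(\partial_if)^2$.

The first inequality in (6), with $f=r_i-1$, gives $\mathbb EA\le4\mathbb E\|\nabla F\|^2$. By (3),
$$\mathbb E\|\Gamma\|^2\le10\,\mathbb E\|\nabla F\|^2 .\tag{7}$$

Next we compare $J$ with $\Gamma$. For $j\ne i$ we have $\partial_iJ_{ij}=-g_i\operatorname{Cov}((\rho_i-r_i)^2,Z_j)$. By Lemmas 2 and 3(ii),
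$$\sum_{j\ne i}g_i^2(\partial_iJ_{ij})^2\le Cg_i^4w_i^2=C\Gamma_{ii}^2 .$$
Apply the second inequality in (6) to $f=J_{ij}$ and sum over $j\ne i$. For the diagonal terms, Lemma 3(iii) gives $\mathbb EJ_{ii}^2=\mathbb Eg_i^2w_i^2\le C\mathbb E\Gamma_{ii}^2$. Altogether,
$$\mathbb E\|J\|^2\le C\,\mathbb E\|\Gamma\|^2 .$$

By (3), $\|\nabla^2F\|\le3\|J\|+\|T\|$. Lemma 2 and (7) now yield
$$\mathbb E\|\nabla^2F\|^2\le C\,\mathbb E\|\Gamma\|^2\le C\,\mathbb E\|\nabla F\|^2 .$$
The result follows from (2) and (7). ∎

**Lemma 5.** *For $x\ge1$, with probability at least $1-Ce^{-x}$, the following hold.*

*(i) $\|\Gamma\|^2+A+\|\nabla F\|^2\le C(|F|^2+x)$.*

*(ii) $|F|^2\le C(A+\Upsilon+x)$.*

*(iii) $\sum_iw_i\le C(\operatorname{tr}\Gamma+x)$.*

*Proof.* (i) By Lemma 2, every row of $J$ has norm at most $C$. By (3) and Lemma 2 again, the derivative of $\Gamma$ in a direction $u$ has Hilbert–Schmidt norm at most $C|u|$. Thus $\|\Gamma\|$ is a $C$-Lipschitz function of $g$, and so is $|F|$. Gaussian concentration and Lemma 4 give, with probability at least $1-4e^{-x}$,
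$$\|\Gamma\|\le C(\mathbb E|F|^2)^{1/2}+C\sqrt x\le C\,\mathbb E|F|+C\sqrt x\le C(|F|+\sqrt x).$$

To bound $A$, take $H_i=g_i(r_i-1)^2$. Its Jacobian is $\operatorname{diag}((r_i-1)^2)-2\operatorname{diag}(r_i-1)\Gamma$, which has bounded operator norm. Also
$$\delta(H)=|F|^2-A+2\sum_i(r_i-1)\Gamma_{ii},\qquad |H|^2+\|\nabla H\|^2\le C(|F|^2+A+\|\Gamma\|^2).\tag{8}$$
The sum in (8) is at most $\sqrt A\,\|\Gamma\|$ in absolute value. Lemma 1 with a small constant $t$ therefore gives $A\le C(|F|^2+\|\Gamma\|^2+x)$. Together with (3), this proves (i).

(ii) Lemma 3(ii) gives $\Upsilon\asymp\sum_i(1+g_i^2)w_i^{3/2}$. Since $w_i$ is bounded, the sum in (8), which equals $\sum_iF_ig_iw_i$, is at most $C|F|\sqrt\Upsilon$ in absolute value. By (i) and Lemma 1,
$$|F|^2\le A+C|F|\sqrt\Upsilon+Ct(|F|^2+x)+Cx/t .$$
Choose $t$ small.

(iii) Take $H_i=g_iw_i$, so that
$$\partial_jH_i=\mathbf 1_{i=j}w_i-\operatorname{Cov}\big(g_i(\rho_i-r_i)^2,Z_j\big).$$
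By Lemma 3(i) and Cauchy–Schwarz, $\|\nabla H\|_{\rm op}\le C$. By Lemmas 2 and 3(ii),
$$|H|^2+\|\nabla H\|^2\le C\sum_i(1+g_i^2)w_i^2\le C\Big(\sum_iw_i+\operatorname{tr}\Gamma\Big).$$
Finally, $\delta(H)=\operatorname{tr}\Gamma-\sum_iw_i+\sum_ig_i^2\chi_i$, and the last sum is at most $C\operatorname{tr}\Gamma$ in absolute value. Apply Lemma 1 with a small constant $t$. ∎

*Proof of Theorem 1.* Since $\langle\tau_i\rangle=\tau_i^0r_i$, we have $\Lambda_0=\sum_i\tau_i^0F_i^2\asymp|F|^2$ and $p=\sum_i\tau_i^0\Gamma_{ii}\asymp\operatorname{tr}\Gamma$. Expanding the square gives
$$S(\langle\tau\rangle)-S(\tau^0)=\Lambda_0+2\sum_i\tau_i^0(g_i^2-1)(r_i-1).$$
With $H_i=\tau_i^0F_i$, we thus obtain from (3) the exact identity
$$\mathrm{SDIC}_a-S(\tau^0)-\Lambda_a=2\,\delta(H).$$
By Lemmas 1 and 5(i), $|\delta(H)|\le Ct(\Lambda_0+x)+Cx/t$ with probability at least $1-Ce^{-x}$. Taking $t=c\varepsilon$ proves (i).

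For (ii), apply (i) to every prior, with $x+\log M$ in place of $x$. The term $S(\tau^0)$ is common to all priors, and $\Lambda_0\le\Lambda_a$. Hence, for all $k$,
$$(1-\varepsilon)\Lambda_a(\hat k)\le(1+\varepsilon)\Lambda_a(k)+C(x+\log M)/\varepsilon .$$
Replace $\varepsilon$ by $\varepsilon/3$. ∎

*Proof of Theorem 2.* For each prior, $n\ell_a\asymp A+a\sum_iw_i$. Let $k^*$ minimise $\mathbb E\ell_a(k)$. Apply Lemma 5 to all priors, and then Theorem 1. With probability at least $1-Ce^{-x}$,
$$n\ell_a(\hat k)\le C\big(\Lambda_a(\hat k)+x+\log M\big)\le C\big(\Lambda_a(k^*)+x+\log M\big).$$
Integrating over $x$, we see that it remains to prove $\mathbb E\Lambda_a\le Cn\,\mathbb E\ell_a$ for a fixed prior.

Lemma 3(iii) gives $\mathbb E\operatorname{tr}\Gamma\le C\sum_i\mathbb Ew_i$. By (5) with $f=r_i-1$, and Lemma 3(iii) again,
$$\mathbb EF_i^2\le2\,\mathbb E(r_i-1)^2+\mathbb Eg_i^4w_i^2\le C\,\mathbb E(r_i-1)^2 .$$
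These two bounds complete the proof. ∎

*Proof of Corollary 1.* Consider the uniform prior on a convex set of dimension $d$ of permitted vectors $\eta$. Let $\eta^*$ be a point of this set, let $\theta^*=e^{\eta^*}$, and write $\eta^0=\log\theta^0$.

A log-concave probability density $e^{-U}$ on $\mathbb R^d$ satisfies $\int Ue^{-U}\le\inf U+d$ (Bobkov and Madiman, 2011). Hence $\langle D\rangle\le D(\theta^*)+2d$. On the other hand, by (4),
$$\langle D\rangle-D(\theta^0)=G+\delta(F)-\operatorname{tr}\Gamma,\qquad G=\sum_i\langle\rho_i-1-\log\rho_i\rangle\asymp n\ell_1 .$$
The posterior covariance matrix of $(g_i\eta_i)_i$ has rank at most $d$. Its operator norm is at most $C$, by Lemma 3(i). Therefore $\operatorname{tr}\Gamma\le Cd$, by Lemma 3(ii). Since $\mathbb E\delta(F)=0$, we get
$$n\,\mathbb E\ell_1\le C\big(|\eta^*-\eta^0|^2+d\big).$$

Take $q=\lceil\lambda\rceil$ and $N\asymp n^{1/(2\lambda+1)}$. Let $\eta^*$ come from the piecewise Taylor approximation of $\log s_0^2$. For large $n$ it lies in the support of $\Pi_{N,q}$, and
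$$|\eta^*-\eta^0|^2\le Cn\big(N^{-2\lambda}+n^{-2\min(\lambda,1)}\big).$$
Theorem 2 gives $\mathbb E\ell_1(\hat k)=O(n^{-2\lambda/(2\lambda+1)})$. Also $\|\theta^0-s_0^2\|_2=O(n^{-\min(\lambda,1)})$. Markov's inequality and Proposition 1 finish the proof. ∎

*Proof of Theorem 3.* Direct substitution gives
$$\mathrm{DIC}-D(\theta^0)-L=\sum_i\Big\{(g_i^2-1)(r_i-1)+(g_i^2+1)(r_i-\hat\rho_i)-2\big(\langle\log\rho_i\rangle-\log\hat\rho_i\big)\Big\}.$$
Here $\hat\rho_i=1/\langle1/\rho_i\rangle$. Taylor expansion around $r_i$ and Lemma 3(ii) give
$$r_i-\hat\rho_i=\frac{w_i}{r_i}+O(w_i^{3/2}),\qquad \langle\log\rho_i\rangle-\log\hat\rho_i=\frac{w_i}{2r_i^2}+O(w_i^{3/2}).$$
Using (4), we find
$$\mathrm{DIC}-D(\theta^0)-L=\delta(F)+\sum_iw_i(r_i-1)\Big(\frac1{r_i^2}-\frac{g_i^2}{r_i}\Big)+O(\Upsilon).$$
By Cauchy–Schwarz, the middle sum is at most $C(\sqrt A+|F|)\sqrt\Upsilon$ in absolute value.

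Since $L\asymp\sum_i(\hat\rho_i-1)^2$ and $|r_i-\hat\rho_i|\le Cw_i$, we have $A\le C(L+\Upsilon)$. On the event of Lemma 5, therefore,
$$|F|^2+A+\|\Gamma\|^2+\|\nabla F\|^2\le C(L+\Upsilon+x).\tag{9}$$
Lemma 1, applied to $F$ with $t=c\varepsilon$, gives the first claim. The second follows as in Theorem 1(ii). ∎

*Proof of Corollary 2.* By Proposition 1 we may take $b_0=0$. For the analysis, choose the bounds so that $2\kappa\le s_0\le\mathcal K/2$.

For a bin $B$, let $m_B$ be its number of observations and $y_B=\sum_{i\in B}y_i$. The posterior of its height is $\mathrm{IG}(\alpha+m_B/2,\beta+y_B/2)$. There are at most $n^2$ bins over all candidates, and $m_B\ge(\log n)^2$. By chi-square tail bounds, with probability tending to one, all of them satisfy $y_B/m_B\in[2\kappa^2,\mathcal K^2/2]$. We work on this event.

By gamma tail bounds, the complement of $[\kappa^2,\mathcal K^2]$ contributes $O(e^{-cm})$ to the posterior mass of each height $\theta_B$. The same holds for the first two posterior moments of $\theta_B$, $1/\theta_B$ and $\log\theta_B$. Conditioning the priors on the cube therefore changes DIC and $L$ by $o(1)$, uniformly in $m$. With or without conditioning, the three corresponding posterior variances are of order $1/m$.

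The conditioned priors are admissible. For them,
$$\Upsilon\le Cnm^{-3/2}\le CN/\log n .$$
The diagonal block of $\Gamma$ belonging to a bin has rank one and trace of order one. Hence $\|\Gamma\|^2\ge cN$.

Apply (9) and Theorem 3 to every $m$, with $x=2\log n$ and $\varepsilon=(\log n)^{-1/2}$. With probability tending to one, we obtain for all $m$
$$N\le C(L+\log n),\qquad |\mathrm{DIC}-D(\theta^0)-L|\le\frac{CL}{\sqrt{\log n}}+C(\log n)^{3/2}.\tag{10}$$

For $m\asymp n^{2\lambda/(2\lambda+1)}$, Corollary 1 of GMSS states that $\mathbb E\|\langle\theta\rangle-s_0^2\|_2^2=O(n^{-2\lambda/(2\lambda+1)})$. By (10), both $L(\hat m)$ and the selected number of bins are thus $O_{\mathbb P}(n^{1/(2\lambda+1)})$. Since $n\langle\|\theta-\theta^0\|_2^2\rangle\le C(L+N)$, the contraction rate follows.

Now let $s_0$ be non-constant. By (10), it suffices to show that $\min_mL(m)\ge cn^{\lambda/4}$ on the events above. For $N\ge n^{\lambda/4}$ this follows from (10). For smaller $N$, the function $s_0^2$ oscillates by at least $c/N$ on the closure of some bin. By Hölder continuity, that bin contains two groups of at least $cnN^{-1/\lambda}$ indices on which the values $\theta_i^0$ are separated by $c/N$. As $\langle\theta\rangle$ is constant on the bin,
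$$L\ge cnN^{-2-1/\lambda}\ge cn^{1/4}.\qquad∎$$

*Proof of Theorem 4.* We embed the random energy model of Derrida (1981) in the posterior. Let $q=n^{2/5}$ and $Q=\lceil e^q\rceil$. Draw atoms
$$\tau^{(j)}_i=1+\sqrt{8q/n}\;\zeta_{ij},\qquad i\le n,\ j\le Q,$$
where the $\zeta_{ij}$ are independent standard Gaussians, independent of $g$. Put
$$U_j=-\tfrac12\sum_i(g_i^2-1)(\tau_i^{(j)}-1).$$
Given $g$, the $U_j$ are independent $N(0,\sigma^2)$ variables, and $\sigma^2/q\to4$ in probability.

Gaussian tail bounds and Bernstein's inequality, the latter applied given $g$, show that the following hold with probability tending to one, uniformly in $i$ and $j$:

- $|\tau_i^{(j)}-1|\le Cq/\sqrt n$ and $|U_j|\le3q$;
- both $\sum_i(\tau_i^{(j)}-1)^2$ and $\sum_ig_i^2(\tau_i^{(j)}-1)^2$ equal $(8+o(1))q$.

In particular, the atoms lie in the cube, and
$$S(\tau^{(j)})-S(\tau^0)=(8+o(1))q-4U_j,\qquad D(1/\tau^{(j)})-D(\theta^0)=(4+o(1))q-2U_j .\tag{11}$$
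Give atom $j$ prior weight proportional to $\exp\{\frac12\sum_i(\tau_i^{(j)}-1-\log\tau_i^{(j)})\}$. Its posterior weight is then exactly proportional to $e^{U_j}$.

Condition on $g$ with $\sigma^2=(4+o(1))q$, and define $u$ by $\Pr(U_1>u)=1/Q$. Then $u=(2\sqrt2+o(1))q$ and $u/\sigma^2\to\gamma=2^{-1/2}$. The density $f$ of $U_1$ satisfies $f(u+z)=f(u)e^{-zu/\sigma^2-z^2/(2\sigma^2)}$, and Mills' ratio gives $Qf(u)\to\gamma$. For fixed $b>0$ it follows that
$$Q\Pr(U_1>u+b)\to e^{-\gamma b},\qquad \limsup_n Q\,\mathrm E\big[e^{U_1-u};U_1\le u\big]\le\frac{\gamma}{1-\gamma}<3 .$$

Consider the event that one $U_{j^*}$ exceeds $u+b$, all other $U_j$ are at most $u$, and $\sum_{j\ne j^*}e^{U_j-u}\le6$. By independence and Markov's inequality, its probability is at least $e^{-\gamma b-1}/2-o(1)$. On this event the posterior mass outside atom $j^*$ is at most $\omega=6e^{-b}$. Consequently, each of
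$$\sum_i(1+y_i)\big\langle(\tau_i-\tau_i^{(j^*)})^2\big\rangle,\qquad |\langle S\rangle-S(\tau^{(j^*)})|,\qquad |\langle D\rangle-D(1/\tau^{(j^*)})|$$
is at most $C\omega q$. The first of these bounds $p$. By Taylor's formula it also bounds $|\langle D\rangle-D(\langle\theta\rangle)|$, up to a constant.

At $j^*$, both differences in (11) are below $-3q/2$ for large $n$. Fix $b$ so large that the terms $C\omega q$ are small compared with $q$. Then all three criteria prefer this prior to the point mass at the truth. Moreover, $\Lambda_0\ge cq$, $L\ge cq$ and $\Upsilon\le Cq^2/\sqrt n\le n^{1/3}$.

These conclusions hold with joint probability bounded away from zero. By Fubini's theorem, they hold with such a probability for some fixed choice of the atoms. ∎

## Appendix A

For Gaussian regression, the Hyvärinen score is an affine function of the deviance. The method then applies to ordinary DIC, and no boundedness is needed.

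Observe $Y=\mu_0+g$ in $\mathbb R^n$, where $g$ is standard Gaussian. Any known noise variance reduces to this case by scaling. Let $D(\mu)=|Y-\mu|^2$, $\mathrm{DIC}=2\langle D\rangle-D(\langle\mu\rangle)$, and let $\hat\mu_k$ be the posterior mean under a prior $\Pi_k$.

**Theorem 5.** *There is a universal constant $C$ with the following property. Let $\mu_0\in\mathbb R^n$, let $\Pi_1,\dots,\Pi_M$ be any log-concave probability measures on $\mathbb R^n$, and let $\hat k$ minimise DIC. For $0<\varepsilon\le1$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$|\hat\mu_{\hat k}-\mu_0|^2\le(1+\varepsilon)\min_{k\le M}|\hat\mu_k-\mu_0|^2+\frac{C(x+\log M)}{\varepsilon}.$$

*Proof.* Fix one prior. By the Brascamp–Lieb inequality, $Z=\mu$ satisfies the hypothesis of Lemma 2 under the posterior, with $c_0=1$. Put $F=\langle\mu\rangle-\mu_0$. Then $\nabla F=\Gamma$, $\nabla^2F=T$ and
$$\mathrm{DIC}-|g|^2-|F|^2=-2\,\delta(F).$$
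Lemma 2 and (2) give $\mathbb E\|\Gamma\|^2\le13\,\mathbb E|F|^2$. By Lemma 2, the functions $|F|$ and $\|\Gamma\|$ of $g$ are Lipschitz with constants $1$ and $2$. Gaussian concentration therefore gives $\|\Gamma\|^2\le C(|F|^2+x)$ with probability at least $1-4e^{-x}$. By Lemma 1, $2|\delta(F)|\le\varepsilon|F|^2+Cx/\varepsilon$ with probability at least $1-6e^{-x}$. Conclude as in Theorem 1(ii). ∎

Linear images of log-concave measures are log-concave. Theorem 5 therefore covers linear regression with an arbitrary design matrix and any log-concave prior on the coefficients.
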